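# Comprehension and the Limits of Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Ros gave a complete logic of knowledge and comprehension. This paper determines how far their result can be strengthened to Craig interpolation. Interpolation holds if the two sides of a valid implication share at most one propositional variable, and it fails with two. Deciding whether an interpolant exists is EXPTIME-complete for one agent, for whom validity is only coNP-complete, and coNEXPTIME-complete for two or more agents. With two agents, there are implications of size $O(\ell)$ and modal depth two that have interpolants, but only of modal depth at least $2^\ell-2$. For implications of bounded modal depth, this is optimal up to the constant in the exponent.

## Introduction

An artificial agent often comprehends a sentence only by combining sources that use different words. To keep such sources separate, one would like to summarize the contribution of each in the vocabulary that they share.

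Consider a hypothetical flight dispatcher, Eve. The sentences "the runway is wet" and "the wind is strong" are both ambiguous to her. From the airline's manual she comprehends the sentence "conditions are marginal". She knows that it is true if both ambiguous sentences are true, and false if both are false. From the airport's bulletin she comprehends the sentence "the report is routine". She knows that a routine report is issued only when the two ambiguous sentences have the same truth value.

It follows that Eve comprehends "the report is routine and the runway is wet", because this says the same as "the report is routine and conditions are marginal". The manual and the bulletin share only the sentences about the runway and the wind. One might thus expect that some consequence of the manual, about Eve's knowledge and comprehension of these two sentences, could replace the manual in this argument. Such a consequence is called an *interpolant*.

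In the logic of Naumov and Ros (2021), there is none. Their completeness theorem guarantees a derivation of Eve's conclusion, but no derivation can pass through such a summary. We measure the extent of this failure.

1. Every valid implication with at most one shared variable has an interpolant. Two shared variables and one agent suffice for a counterexample (Theorems 1 and 3).
2. If an implication of size $n$ and modal depth $d$ has an interpolant, then it has one with $2^{O(n(d+1))}$ distinct subformulae (Theorem 2).
3. Already for two agents and $d=2$, every interpolant might need modal depth $2^{\Omega(n)}$ (Theorem 4).
4. Interpolant existence is EXPTIME-complete for one agent and coNEXPTIME-complete for two or more. Both lower bounds hold for implications promised to be valid (Theorems 5 and 6).

These results have a common source. The comprehension modality detects which truth assignments are connected by a *chain* of ambiguous states, but it does not detect the individual steps of the chain.

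We begin with the semantics and a suitable notion of bisimulation. We then formalize the example and review related work. The upper bounds on interpolants come next, followed by the lower bounds and their consequences for definability.

## Syntax and Semantics

The models and the satisfaction relation are those of Naumov and Ros (2021). We add the constant $\top$ to the language, so that there are formulae without variables:
$$\varphi ::= \top\mid p\mid\neg\varphi\mid\varphi\to\varphi\mid \mathsf K_a\varphi\mid \mathsf C_a\varphi .$$
Other Boolean connectives are abbreviations. The *size* of a formula is its number of symbols. Its *depth* is the maximal nesting of modalities.

**Definition 1.** A *model* consists of a set $W$ of states, an equivalence relation $\sim_a$ on $W$ for each agent $a$, a nonempty set $M_w$ of meanings for each state $w$, and a set $\pi_w(p)\subseteq M_w$ for each state $w$ and variable $p$.

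The original definition allows states without meanings. Deleting them affects no formula. A *point* is a pair $(w,m)$ with $m\in M_w$. We write $[w]_a$ for the $\sim_a$-class of $w$.

**Definition 2.** Boolean connectives are evaluated classically, and

1. $(w,m)\Vdash p$ if $m\in\pi_w(p)$;
2. $(w,m)\Vdash \mathsf K_a\varphi$ if $\varphi$ is true under all meanings of all states in $[w]_a$;
3. $(w,m)\Vdash \mathsf C_a\varphi$ if, in each state of $[w]_a$, all meanings give $\varphi$ the same truth value.

A formula is *valid* if it is true at all points of all models. A *state formula* is a Boolean combination of $\top$ and formulae that start with a modality. Its truth does not depend on the meaning, so we may write $w\Vdash\varphi$.

**Definition 3.** Let $\sigma$ be the set of variables that occur in both $\varphi$ and $\psi$. A *$\sigma$-formula* is a formula whose variables all belong to $\sigma$. An *interpolant* for $\varphi\to\psi$ is a $\sigma$-formula $\theta$ such that $\varphi\to\theta$ and $\theta\to\psi$ are valid.

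An interpolant may mention any agents, but new agents do not help. If $b$ does not occur in $\varphi\to\psi$, then replacing $b$ with another agent $a$ turns an interpolant into an interpolant of the same depth. To see this, redefine $\sim_b$ to be $\sim_a$ in any given model. Hence, when studying an implication, we assume that the only agents are those occurring in it, adding one if there are none.

## Colors and Links

Fix $\sigma$. The *color* of a point is the set of variables from $\sigma$ that are true at it. For a color $c$, let $[c]$ be the conjunction of literals that describes it. Let $\mathrm{col}(w)$ be the set of colors of the points in state $w$.

**Definition 4.** For a set $X$ of states, $\mathrm{Lk}(X)$ is the transitive closure of $\bigcup_{w\in X}\mathrm{col}(w)\times\mathrm{col}(w)$.

This *link relation* is an equivalence relation on the colors that occur in $X$. We call its classes *blocks*. The link relation of a union of sets is the transitive closure of the union of their link relations.

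**Definition 5.** Let $R$ and $R'$ be equivalence relations on the states of a model. Relation $R'$ is *safe for* $R$ if $wR'w'$ implies
$$\mathrm{Lk}([w]_a\cap Z)=\mathrm{Lk}([w']_a\cap Z)$$
for each agent $a$ and each $R$-class $Z$. A *bisimulation* is an equivalence relation that is safe for itself.

To compare two models, we take their disjoint union. Relation $R$ *preserves* a formula if the formula has the same truth value at any two points with equal colors and $R$-related states.

**Lemma 1.** *If $R$ preserves $\chi$ and $R'$ is safe for $R$, then $R'$-related states agree on $\mathsf K_a\chi$ and on $\mathsf C_a\chi$.*

*Proof.* For each $R$-class $Z$, there is a set $S_Z$ of colors such that $\chi$ is true at a point of a state in $Z$ exactly when the color of the point is in $S_Z$. Thus, $w\Vdash\mathsf K_a\chi$ iff, for each $Z$, all blocks of $\mathrm{Lk}([w]_a\cap Z)$ lie in $S_Z$. Also, $w\Vdash\mathsf C_a\chi$ iff, for each $Z$, no such block meets both $S_Z$ and its complement. Both conditions depend only on the link relations. ∎

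Every equivalence relation preserves $\top$ and the variables in $\sigma$. Induction on formulae, using Lemma 1, therefore gives the following.

**Lemma 2.** *A bisimulation preserves all $\sigma$-formulae. If each relation in a sequence $R_0,\dots,R_k$, other than the first, is safe for its predecessor, then $R_k$ preserves all $\sigma$-formulae of depth at most $k$.* ∎

**Lemma 3.** *Let $R$ be a bisimulation and $a$ be an agent.*

1. *If $wRw'$, then $\mathrm{Lk}([w]_a)=\mathrm{Lk}([w']_a)$.*
2. *If $u$ belongs to an $R$-class $Z$, then $\mathrm{Lk}([u]_a\cap Z)=\mathrm{Lk}(Z)$.*

*Proof.* For item 1, take the union over all $R$-classes in Definition 5. For item 2, note that $Z$ is the union of the sets $[u']_a\cap Z$ for $u'\in Z$. All these sets have the same link relation. ∎

**Definition 6.** An *obstruction* for $\varphi\to\psi$ is a model with a bisimulation $R$ and two points of the same color such that $(w,m)\Vdash\varphi$, $(w',m')\nVdash\psi$, and $wRw'$.

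By Lemma 2, an implication that has an obstruction has no interpolant.

## Dispatcher Eve

Let $a$ be Eve. Let $p$ and $q$ be the sentences about the runway and the wind, $r$ be the sentence from the manual, and $s$ be the sentence from the bulletin. Put
$$\varphi=\mathsf C_ar\wedge\mathsf K_a(p\wedge q\to r)\wedge\mathsf K_a(r\to p\vee q),$$
$$\psi=\big(\mathsf C_as\wedge\mathsf K_a(s\to(p\leftrightarrow q))\big)\to\mathsf C_a(s\wedge p).$$

**Lemma 4.** *Implication $\varphi\to\psi$ is valid.*

*Proof.* If $\varphi$ and the antecedent of $\psi$ hold at $w$, then $s\wedge p$ is equivalent to $s\wedge r$ throughout $[w]_a$. Both $s$ and $r$ are constant within each state of this class. ∎

**Lemma 5.** *Implication $\varphi\to\psi$ has an obstruction.*

*Proof.* Consider four states with two meanings each. The $a$-classes are $\{u_1,u_2\}$ and $\{v_1,v_2\}$.

| State | Colors of the two meanings | $r$ | $s$ |
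|---|---|---|---|
| $u_1$ | $\{p,q\}$ and $\{p\}$ | true | false |
| $u_2$ | $\{p\}$ and $\varnothing$ | false | false |
| $v_1$ | $\{p,q\}$ and $\varnothing$ | false | true |
| $v_2$ | $\{p\}$ and $\varnothing$ | false | false |

Each class links the same three colors into one block. Hence, the total relation is a bisimulation. Formula $\varphi$ is true at $u_1$ and $\psi$ is false at $v_1$. Both states have a meaning of color $\{p,q\}$. ∎

Together, these lemmas prove our first result.

**Theorem 1.** *There is a valid one-agent implication of depth one, with two shared variables, that has no interpolant.* ∎

## Literature Review

Naumov and Ros (2021) axiomatize the logic and show that neither modality is definable through the other. They do not consider interpolation, and we know of no later work that does so for this logic. Ding and Yang (2026) define bisimulations for general bundled modalities, building on Hansen, Kupke, and Pacuit (2009). Definition 5 is a concrete notion of this kind, stated through connectivity.

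Deciding interpolant existence by searching for bisimilar models is the approach of Jung and Wolter (2021) and Artale et al. (2023). Kurucz, Wolter, and Zakharyaschev (2025) survey the area. The problem is coNEXPTIME-complete for modal logic with nominals (Artale et al. 2023) and coNEXPTIME-hard for weak K4 (Kurucz, Wolter, and Zakharyaschev 2024). For the coNP-complete logics studied in the latter paper and in (Kurucz, Wolter, and Zakharyaschev 2023b), namely difference logic and the finitely axiomatizable extensions of K4.3, it remains in coNP. Theorem 5 gives a coNP-complete logic for which it is EXPTIME-complete.

Ten Cate, Kuijer, and Wolter (2025) prove exponential lower bounds on the *size* of interpolants in many modal logics, including S5. Jung, Kołodziejski, and Wolter (2026) obtain tight size bounds for hybrid logics. Theorem 4 concerns *depth*, and it starts from formulae of depth two. In the modal logic K, by contrast, an interpolant need never be deeper than the premise (Visser 1996).

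Our construction of interpolants descends from type elimination (Pratt 1979), which Benedikt, ten Cate, and Vanden Boom (2016) and Jung, Kołodziejski, and Wolter (2026) also use to build interpolants. In our version, the elimination is performed by formulae, separately at each state. The proof of Theorem 3 adapts the usual product of bisimilar models (Marx 1998). Sets connected in two graphs at once, which underlie Theorems 4 and 5, are studied algorithmically by Habib, Paul, and Raffinot (2004).

## Construction of Interpolants

In this section we show that one explicit formula is an interpolant whenever any formula is. Fix an implication $\varphi\to\psi$, not necessarily valid, of size $n$ and depth $d$. Let $\Sigma$ be the set of subformulae of $\varphi$ and $\psi$. Let $\Sigma_a$ consist of those of the form $\mathsf K_a\chi$ or $\mathsf C_a\chi$.

A *type* is a set $t\subseteq\Sigma$ that respects the Boolean connectives and contains $\chi$ whenever it contains $\mathsf K_a\chi$. Its color is $c(t)=t\cap\sigma$. The type of a point is the set of formulae from $\Sigma$ true at that point.

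A *pair* is an ordered pair $(t,t')$ of types that agree on each set $\Sigma_a$ and agree on $\chi$ whenever they contain some $\mathsf C_a\chi$. Let $E$ be the set of all pairs, so that $|E|\le4^n$. A pair *occurs* in a state if its types are the types of two, possibly equal, points of that state. For $F\subseteq E$, define $\mathrm{Lk}(F)$ by treating each pair $(t,t')$ as a state with colors $c(t)$ and $c(t')$.

A *view* of agent $a$ is a subset $v$ of $\Sigma_a$. We regard views of different agents as different. The $a$-view of a pair $(t,t')$ is $t\cap\Sigma_a$. By $F|v$ we denote the set of pairs in $F$ whose $a$-view is $v$.

The *demands* of $v$ are the formulae in $\Sigma_a\setminus v$. A pair $(t,t')$ *meets* a demand $\mathsf K_a\chi$ if $\chi\notin t$. It meets a demand $\mathsf C_a\chi$ if $\chi\in t$ and $\chi\notin t'$. In any model, all pairs occurring in one $a$-class have the same $a$-view, and each demand of this view is met by one of them.

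**Definition 7.** For each state $w$ of a model, define sets $E_0(w)\supseteq E_1(w)\supseteq\cdots$ as follows. Let $E_0(w)=E$. A view $v$ of agent $a$ *passes* at $w$ in round $k$ if

- **(P1)** for each $u\in[w]_a$, the set $\mathrm{col}(u)$ lies within one block of $\mathrm{Lk}(E_k(u)|v)$;
- **(P2)** each demand of $v$ is met by a pair in $E_k(u)|v$ for some $u\in[w]_a$.

The set $E_{k+1}(w)$ consists of the pairs $(t,t')\in E_k(w)$ such that

- **(E1)** for each agent $a$, the $a$-view of $(t,t')$ passes at $w$ in round $k$;
- **(E2)** $(c(t),c(t'))\in\mathrm{Lk}(E_k(w)|v)$ for each view $v$, of any agent, that passes at $w$ in round $k$.

Whether a view of agent $a$ passes at $w$ depends only on the class $[w]_a$.

**Lemma 6.** *Each pair that occurs in $w$ belongs to $E_k(w)$ for all $k$.*

*Proof.* We use induction on $k$, for all states at once. Let $v$ be the $a$-view of the pairs that occur in $[w]_a$. By the induction hypothesis, $E_k(u)|v$ contains all pairs occurring in $u$, for each $u\in[w]_a$. Hence $v$ passes, which gives (E1). Condition (E2) follows from (P1) with $u=w$. ∎

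**Lemma 7.** *There are state $\sigma$-formulae $\varepsilon_{k,e}$ such that, in every model, $w\Vdash\varepsilon_{k,e}$ iff $e\in E_k(w)$. For $k\le N$, they have $(N+1)2^{O(n)}$ distinct subformulae in total.*

*Proof.* Let $\varepsilon_{0,e}=\top$. Suppose that the formulae for round $k$ are given, and let $v$ be a view of agent $a$. There are at most $2^n$ colors, and transitive closure has Boolean circuits of polynomial size. Thus, with $2^{O(n)}$ new subformulae, we can write Boolean combinations $\lambda^v_{c,c'}$ of the formulae $\varepsilon_{k,e}$ that hold at $u$ iff $(c,c')\in\mathrm{Lk}(E_k(u)|v)$. Condition (P1) is expressed by
$$\mathsf K_a\bigvee_c\big([c]\wedge\lambda^v_{c,c}\big)\ \wedge\ \bigwedge_c\mathsf C_a\bigvee_{c'}\big([c']\wedge\lambda^v_{c,c'}\big).$$
Indeed, the first conjunct says that each color of each state $u\in[w]_a$ lies in a block of $\mathrm{Lk}(E_k(u)|v)$. The second says that each such block contains either all colors of $u$ or none.

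Condition (P2) is a conjunction, over the demands, of formulae $\neg\mathsf K_a\neg\bigvee_e\varepsilon_{k,e}$, where $e$ ranges over the pairs in $E|v$ that meet the demand. Conditions (E1) and (E2) are Boolean combinations of the formulae already built. There are at most $n2^n$ views, so one round adds $2^{O(n)}$ subformulae. ∎

Put $B=(1+n4^n)^d$ and $N=4^nB+1$. Our candidate interpolant is
$$\theta=\bigvee_{t\ni\varphi}\big([c(t)]\wedge\varepsilon_{N,(t,t)}\big),$$
where $t$ ranges over types. By Lemma 6, implication $\varphi\to\theta$ is valid.

The elimination need not have stopped everywhere in a model by round $N$. The next proof shows that it is enough for it to pause, in the same round, at a small number of states.

**Lemma 8.** *If $\theta\to\psi$ is not valid, then $\varphi\to\psi$ has an obstruction with at most $4^nB$ states and two meanings in each state.*

*Proof.* Let $\theta\wedge\neg\psi$ be true at a point of a state $w_0$, and let $t'$ be the type of this point. By the definition of $\theta$ and Lemma 6, there is a type $t$ such that
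$$\varphi\in t,\quad\psi\notin t',\quad c(t)=c(t'),\quad(t,t),(t',t')\in E_N(w_0).\tag{1}$$

*Selecting states.* Call a state $u$ of an $a$-class *best for* a pair $e$ if $\max\{k\le N: e\in E_k(u)\}$ is as large as possible within that class. We build a tree in which each node $x$ is labeled by a state $\hat x$. The root has height 0 and label $w_0$. Suppose that $x$ has height less than $d$ and is not itself an $a$-child. For each $e\in E$, give $x$ an $a$-child labeled by a state of $[\hat x]_a$ that is best for $e$. We call $x$ together with these children an *$a$-family*.

The tree has at most $B$ nodes, and distinct $a$-families are disjoint. For each agent $a$, a node of height $h<d$ belongs to an $a$-family, whose members have height at most $h+1$. Write $x\approx_ax'$ if the nodes are equal or lie in the same $a$-family. This implies $\hat x\sim_a\hat x'$.

For each node $x$, the sequence $E_0(\hat x)\supseteq E_1(\hat x)\supseteq\cdots$ decreases strictly at most $4^n$ times. Since $N>4^nB$, there is $k<N$ such that $E_{k+1}(\hat x)=E_k(\hat x)$ for all nodes $x$. Fix this $k$ and write $F(x)=E_k(\hat x)$. From now on, passing refers to round $k$.

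By (E1), all views of pairs in $F(x)$ pass at $\hat x$. By (E2),
$$\mathrm{Lk}(F(x)|v)=\mathrm{Lk}(F(x))\quad\text{for each view $v$ that passes at }\hat x.\tag{2}$$

*The new model.* Its states are the tuples $(x,e)$ with $e\in F(x)$. If $e=(t_1,t_2)$, then the state has meanings 1 and 2, and a variable is true under meaning $i$ iff it belongs to $t_i$. Let $(x,e)\sim_a(x',e')$ if $x\approx_ax'$ and the pairs $e,e'$ have the same $a$-view. Let $R$ relate the states that have the same node.

Relation $R$ is a bisimulation. Consider a state $(x,e)$, the $a$-view $v$ of $e$, and the $R$-class $Z$ of the states with node $x'$. If $x\not\approx_ax'$, then $[(x,e)]_a\cap Z$ is empty. Otherwise, this set is $\{x'\}\times(F(x')|v)$. View $v$ passes at $\hat x$, and thus at $\hat x'$. By (2), the link relation of this set is $\mathrm{Lk}(F(x'))$. In neither case does the answer depend on $e$.

*Truth.* Let $x$ have height $h$, let $e=(t_1,t_2)\in F(x)$, and let $\chi\in\Sigma$ have depth at most $d-h$. We show by induction on $\chi$ that $((x,e),i)\Vdash\chi$ iff $\chi\in t_i$.

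Only the case when $\chi$ is $\mathsf K_a\eta$ or $\mathsf C_a\eta$ needs an argument. In this case $h<d$, and the induction hypothesis for $\eta$ applies throughout the $a$-class of $(x,e)$. Let $v$ be the $a$-view of $e$.

If $\chi\in v$, then $\chi$ belongs to both types of each pair in this class. These types both contain $\eta$ if $\chi=\mathsf K_a\eta$, and they agree on $\eta$ if $\chi=\mathsf C_a\eta$. Hence, $\chi$ is true.

If $\chi\notin v$, then, by (P2), demand $\chi$ is met by a pair $e'\in E_k(u)|v$ for some $u\in[\hat x]_a$. The $a$-family of $x$ has a node $x'$ whose label is best for $e'$. Since $k\le N$, we have $e'\in F(x')$. State $(x',e')$ lies in the $a$-class of $(x,e)$ and shows that $\chi$ is false.

Finally, by (1), the states formed by the root with the pairs $(t,t)$ and $(t',t')$ give an obstruction. ∎

We combine Lemmas 2, 7, and 8.

**Theorem 2.** *For each implication of size $n$ and depth $d$, exactly one of the following holds:*

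1. *it has an interpolant with $2^{O(n(d+1))}$ distinct subformulae;*
2. *it has an obstruction with $2^{O(n(d+1))}$ states and two meanings in each state.*

*In particular, it has an interpolant iff it has no obstruction.* ∎

## Interpolation with One Shared Variable

With only two colors, linked colors must occur together in a single state. This is enough to merge the two sides of an obstruction.

**Lemma 9.** *If $|\sigma|\le1$ and $\varphi\to\psi$ has an obstruction, then it is not valid.*

*Proof.* Let $R$ be the bisimulation of the obstruction. Define a model whose states are the pairs $(u,u')$ of $R$-related states with a common color. The meanings of $(u,u')$ are the pairs $(m,m')\in M_u\times M_{u'}$ of equal color. Indistinguishability is defined componentwise. Variables of $\varphi$ are evaluated at $(u,m)$, and all other variables at $(u',m')$.

Consider a state $(u,u')$, a state $v\in[u]_a$, and meanings $m_1,m_2\in M_v$. Let $Z$ be the $R$-class of $v$. The colors of $m_1$ and $m_2$ are linked in $[u]_a\cap Z$, and hence in $[u']_a\cap Z$. As there are at most two colors, both occur in a single state $v'\in[u']_a\cap Z$. Thus, $m_1$ and $m_2$ are the first components of two meanings of the state $(v,v')\sim_a(u,u')$.

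It follows by induction that a formula in the variables of $\varphi$ is true at $((u,u'),(m,m'))$ iff it is true at $(u,m)$. In the modal cases, a counterexample in the new model projects to one in the old model, and the previous paragraph lifts a counterexample back. Symmetrically, formulae in the variables of $\psi$ have the same truth values as at $(u',m')$. The two points of the obstruction therefore combine into a point satisfying $\varphi\wedge\neg\psi$. ∎

By Theorem 2, the number two in Theorem 1 cannot be lowered.

**Theorem 3.** *For any number of agents, each valid implication with at most one shared variable has an interpolant.* ∎

## Graphs of Colors

All remaining lower bounds use one device. Let the shared variables form a tuple $\bar p$. We read colors as bit strings, or as numbers in binary. A Boolean formula $\gamma(\bar x,\bar y,\bar z)$ *describes* an undirected graph $G$ on the colors if distinct colors $c,c'$ are adjacent exactly when $\gamma(c,c',\bar z)$ or $\gamma(c',c,\bar z)$ is satisfiable. Define
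$$\Gamma_a^G=\bigwedge_i(\mathsf C_ax_i\wedge\mathsf C_ay_i)\wedge\mathsf K_a\big((\bar x=\bar y\vee\gamma)\wedge(\bar p=\bar x\vee\bar p=\bar y)\big),$$
where equalities are bitwise. Each graph has its own *private* variables $\bar x,\bar y,\bar z$.

A state *fits* $G$ if it has just one color or exactly two colors that are adjacent in $G$. A set of colors is *connected in* $G$ if it induces a connected subgraph.

**Lemma 10.**

1. *If $w\Vdash\Gamma_a^G$, then all states in $[w]_a$ fit $G$. Hence, for each $X\subseteq[w]_a$, each block of $\mathrm{Lk}(X)$ is connected in $G$.*
2. *If all states in $[w]_a$ fit $G$, then the private variables can be given values on $[w]_a$ so that $w\Vdash\Gamma_a^G$.*

*Proof.* For item 1, note that in each state of the class the tuples $\bar x$ and $\bar y$ have values that do not depend on the meaning. These values are equal or adjacent, and each color of the state is one of them. For item 2, assign the one or two colors of each state to $\bar x$ and $\bar y$. If there are two, choose their order and the value of $\bar z$ so that $\gamma$ holds. ∎

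## Depth of Interpolants

Let $\ell\ge2$ and $L=2^\ell-1$. Consider two graphs on the colors $0,\dots,L$.

- Graph $G$ joins $0$ to each odd number and joins each even $j>0$ to $j+1$.
- Graph $H$ joins $0$ to each even $j>0$ and joins each odd $j<L$ to $j+1$.

Both have descriptions of size $O(\ell)$, with $\bar z$ holding the carries for adding one. The interval $[0,j]$ is connected in $G$ if $j$ is odd and in $H$ if $j$ is even. Define
$$\varphi_\ell=\Gamma_a^G,\qquad\psi_\ell=\mathsf C_a\big([0]\wedge\Gamma_b^H\big).$$

**Lemma 11.** *Implication $\varphi_\ell\to\psi_\ell$ has an interpolant.*

*Proof.* Otherwise, by Theorem 2, it has an obstruction with states $wRw'$. Formula $\psi_\ell$ is false at $w'$, and $\Gamma_b^H$ is a state formula. Hence, some $u\in[w']_a$ satisfies $\Gamma_b^H$ and has color 0 together with another color. Let $Z$ be the $R$-class of $u$. By Definition 5 and Lemma 3,
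$$\mathrm{Lk}([w]_a\cap Z)=\mathrm{Lk}([u]_a\cap Z)=\mathrm{Lk}(Z)=\mathrm{Lk}([u]_b\cap Z).$$
By Lemma 10, the block of 0 in this relation is connected in both $G$ and $H$. Its largest element $j$ is positive. If $j$ is even, then its only neighbor in $G$ is $j+1$. If $j$ is odd, then its only possible neighbor in $H$ is $j+1$. In both cases $j$ is isolated within the block in one of the graphs, which is a contradiction. ∎

**Lemma 12.** *Each interpolant for $\varphi_\ell\to\psi_\ell$ has depth at least $L-1$.*

*Proof.* Consider a grid with rows $i=0,2,\dots,L-1$ and columns $j=1,3,\dots,L$. If $j>i$, then cell $(i,j)$ contains one state for each edge of $G$ within $[0,j]$. If $i>j$, then it contains one state for each edge of $H$ within $[0,i]$. Each state has two meanings, colored by the ends of its edge. Thus, the link relation of cell $(i,j)$ has the single block $[0,\max(i,j)]$.

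The *left* model is the whole grid. The *right* model is the grid without row 0. In both, the $a$-classes are the rows and the $b$-classes are the columns.

All states in row 0 of the left model fit $G$. All states in column 1 of the right model fit $H$. By Lemma 10, we can make $\Gamma_a^G$ true in that row and $\Gamma_b^H$ true in that column. Let $w$ be the state with colors $\{0,1\}$ in cell $(0,1)$ of the left model. Let $w'$ be the state with colors $\{0,2\}$ in cell $(2,1)$ of the right model. Then $w\Vdash\varphi_\ell$ and $w'\nVdash\psi_\ell$.

For $2\le h\le L$, let $R_h$ relate a state in cell $(i,j)$ of either model to a state in cell $(i',j')$ of either model if
$$\max(i,h)=\max(i',h)\quad\text{and}\quad\max(j,h)=\max(j',h).$$
We claim that $R_{h-1}$ is safe for $R_h$ when $h\ge3$.

An $R_h$-class $Z$ consists of all states, in both models, whose row lies in a set $I$ and whose column lies in a set $J$. Here $I$ is either one even number above $h$ or the set of all even numbers up to $h$. The same holds for $J$ with odd numbers. In particular, $\max I$ and $\max J$ are at least $h-1\ge2$. So row $\max I$ is present in both models.

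Take two $R_{h-1}$-related states, in rows $i$ and $i'$. Either $i=i'$ or both numbers are at most $h-1$. Hence, $i\in I$ iff $i'\in I$. If neither is in $I$, then neither row meets $Z$. If both are, then the intersections of the rows with $Z$ have the single blocks $[0,\max(i,\max J)]$ and $[0,\max(i',\max J)]$. These are equal because $\max J\ge h-1$. The argument for columns is the same, with $\max I$ in place of $\max J$. This proves the claim.

By Lemma 2, applied to $R_L,R_{L-1},\dots,R_2$, relation $R_2$ preserves all $\sigma$-formulae of depth at most $L-2$. States $w$ and $w'$ are $R_2$-related, and both have a point of color 0. An interpolant must be true at the first of these points and false at the second. ∎

The two lemmas yield the following bound.

**Theorem 4.** *For each $\ell\ge2$, there is a two-agent implication of size $O(\ell)$ and depth two that has interpolants, all of which have depth at least $2^\ell-2$.* ∎

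The depth of a formula is at most its number of distinct subformulae. Thus, for each fixed $d\ge2$ and at least two agents, Theorems 2 and 4 show that both measures are $2^{\Theta(n)}$ in the worst case.

The second agent is necessary. With one agent, a modal subformula has a constant value on the whole class, so case distinctions on these values reduce any formula to depth at most one.

## Complexity for One Agent

For one agent, validity is coNP-complete by the selection argument familiar from S5 (Ladner 1977). Indeed, a formula remains true if we keep only the point of evaluation and, within its class, one or two points refuting each false modal subformula. We now show that interpolant existence is EXPTIME-complete.

**Lemma 13.** *For one agent, interpolant existence is in EXPTIME.*

*Proof.* We use the terminology of the construction of interpolants. An obstruction exists iff there are views $v,v'$ and sets $F\subseteq E|v$ and $F'\subseteq E|v'$ such that

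1. $\mathrm{Lk}(F)=\mathrm{Lk}(F')$;
2. each demand of $v$ is met in $F$, and each demand of $v'$ is met in $F'$;
3. there are $(t,t)\in F$ and $(t',t')\in F'$ with $\varphi\in t$, $\psi\notin t'$, and $c(t)=c(t')$.

Given an obstruction, take the sets of pairs occurring in $[w]_a$ and in $[w']_a$, and use Lemma 3. Conversely, turn $F$ and $F'$ into two $a$-classes, with a two-meaning state for each pair. By item 2 and the induction from Lemma 8, each point has its intended type. By item 1, the total relation is a bisimulation. Item 3 supplies the two points.

For each choice of $v$ and $v'$, start with $F=E|v$ and $F'=E|v'$. Repeatedly delete from either set a pair whose two colors are not related by the link relation of the other set. No pair that belongs to a solution of item 1 is ever deleted, and item 1 holds when the process stops. So the result is the largest solution of item 1. Items 2 and 3 are monotone in $F$ and $F'$, so it suffices to test them on this solution. The total time is $2^{O(n)}$. ∎

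**Lemma 14.** *Interpolant existence is EXPTIME-hard for valid one-agent implications of depth one.*

*Proof.* Each language in EXPTIME is accepted by an alternating Turing machine using polynomial space (Chandra, Kozen, and Stockmeyer 1981). Fix an input, with initial configuration $g_0$. We may assume that $g_0$ is not halting, that all branches from $g_0$ halt, and that each non-halting configuration has two successors.

A *move* is a triple $\mu=(g,g_1,g_2)$ of configurations of one of three kinds:

- $g$ is universal and $g_1,g_2$ are its successors;
- $g$ is existential and $g_1=g_2$ is one of its successors;
- $g$ is halting and accepting, and $g_1=g_2=g$.

A set of configurations is *self-supporting* if each of its members $g$ has a move $(g,g_1,g_2)$ with $g_1,g_2$ in the set. Since all branches from $g_0$ halt, the input is accepted iff $g_0$ belongs to a self-supporting set. For the same reason, no move from $g_0$ has $g_0$ as its second or third component.

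Define graphs $G$ and $H$ whose vertices are a hub $o$, the configurations, and two vertices $\mu^1,\mu^2$ for each move $\mu$.

- Graph $G$ has the path $o,\mu^1,\mu^2,g$ for each move $\mu=(g,g_1,g_2)$.
- Graph $H$ joins $o$ to each configuration. For each move $\mu=(g,g_1,g_2)$, it joins $\mu^1$ to $g_1$ and $\mu^2$ to $g_2$.

Thus, $H$ is a tree. Encode the vertices as colors of polynomial length, leaving unused colors isolated. Adjacency is decidable in polynomial time. Hence, descriptions of the graphs can be computed in polynomial time, with $\bar z$ holding the values of the gates of a circuit. Consider
$$\Gamma_a^G\to\big(\Gamma_a^H\to\mathsf C_a[g_0]\big).\tag{3}$$
No vertex is adjacent to $g_0$ in both graphs. So implication (3) is valid by Lemma 10.

Call a set of colors *good* if it contains $g_0$, has at least two elements, and is connected in both graphs. Implication (3) has an obstruction iff there is a good set. In one direction, the block of $g_0$ in $\mathrm{Lk}([w]_a)=\mathrm{Lk}([w']_a)$ is good by Lemmas 3 and 10. In the other, let $S$ be good. Take one $a$-class with a state for each edge of $G$ within $S$, and another with a state for each edge of $H$ within $S$. The total relation is a bisimulation. By Lemma 10, points of color $g_0$ in the two classes give an obstruction.

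It remains to show that a good set exists iff the input is accepted. Given a self-supporting set containing $g_0$, add to it the hub and the vertices $\mu^1,\mu^2$ of one supporting move for each member. The result is good.

Conversely, let $S$ be good. Each vertex $\mu^i$ is a leaf of $H$, so
$$\mu^i\in S\text{ implies }g_i\in S,\quad\text{where }\mu=(g,g_1,g_2).\tag{4}$$
Set $S$ contains a $G$-neighbor of $g_0$, which is $\mu^2$ for a move $\mu$ from $g_0$. By (4), it contains a configuration other than $g_0$. The $H$-path between two distinct configurations passes through the hub, so $o\in S$.

Now take any configuration $g\in S$. A simple $G$-path within $S$ from $g$ to $o$ must have the form $g,\mu^2,\mu^1,o$ for a move $\mu=(g,g_1,g_2)$. By (4), both $g_1$ and $g_2$ are in $S$. Hence, the configurations in $S$ form a self-supporting set.

By Theorem 2, implication (3) has an interpolant iff the input is rejected. Finally, EXPTIME is closed under complement. ∎

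**Theorem 5.** *For one agent, interpolant existence is EXPTIME-complete. Hardness holds for valid implications of depth one.* ∎

## Complexity for Two or More Agents

A second agent can attach information to each step of a chain. A bisimulation then forces exponentially many steps to carry the same information.

**Lemma 15.** *For any number of agents, interpolant existence is in coNEXPTIME.*

*Proof.* By Theorem 2, it suffices to guess an obstruction with $2^{O(n^2)}$ states and two meanings in each. It can be verified in time polynomial in its size and in $n$. ∎

**Lemma 16.** *Interpolant existence is coNEXPTIME-hard for valid two-agent implications of depth two.*

*Proof.* We use Succinct 3SAT, which is NEXPTIME-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). An instance is a circuit that, given $i<L=2^\ell$, outputs the three literals of the $i$-th clause of a CNF with variables numbered $0,\dots,L-1$. The question is whether this CNF is satisfiable. We assume $\ell\ge1$.

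Take $\ell+2$ shared variables. Call $0,\dots,L$ the *path colors*. For $j<L$, let $j^*$ be the color $2L+j$. Let $G$ be the path $0,1,\dots,L$, described by a formula stating that $\bar x<L$ and $\bar y=\bar x+1$.

Take a new $\ell$-tuple $\bar s$ of variables, a new variable $q$, and a new tuple $\bar z'$. From the circuit, compute a Boolean formula $\kappa(\bar x,\bar s,q,\bar z')$ such that $\kappa(i,j,q,\bar z')$ is satisfiable in $\bar z'$ iff $i<L$ and giving variable $j$ the value $q$ makes a literal of clause $i$ true. Here $\bar x$ is the tuple used in $\Gamma_a^G$. With one more new variable $r$, define
$$\delta=\bigwedge_k(\mathsf K_bs_k\vee\mathsf K_b\neg s_k)\wedge\kappa\wedge\big(q\leftrightarrow\neg\mathsf K_b\neg(\bar p=\bar s^*)\big),$$
$$\varphi=\Gamma_a^G\wedge\mathsf K_a\delta,\qquad\psi=\big(\mathsf C_ar\wedge\mathsf K_a(r\to[0]\vee[L])\big)\to\mathsf C_a(r\wedge[0]).$$

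Formula $\psi$ can be false only if some state of the $a$-class has both colors $0$ and $L$. Such a state does not fit $G$, so $\varphi\to\psi$ is valid. By Theorem 2, it suffices to show that an obstruction exists iff the CNF is satisfiable.

Suppose that there is an obstruction with states $wRw'$. Some $u\in[w']_a$ has colors $0$ and $L$. Let $Z$ be its $R$-class. Then $0$ and $L$ are also linked in $[w]_a\cap Z$. All states in this set fit the path $G$. So, for each $i<L$, it contains a state $u_i$ with colors $i$ and $i+1$. In this state, $\bar x$ has the value $i$.

Make variable $j$ of the CNF true iff $u\Vdash\neg\mathsf K_b\neg[j^*]$. By Lemmas 1 and 2, each state $u_i$ agrees with $u$ on these formulae. Since $\delta$ holds in $u_i$, the tuple $\bar s$ has a constant value $j$ on $[u_i]_b$. The last conjunct of $\delta$ then says that $q$ is the value we gave to variable $j$. By $\kappa$, this value satisfies clause $i$. Hence, the CNF is satisfiable.

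Conversely, let $T$ be the set of true variables in a satisfying assignment. For each $i\le L$, create three states that form a $b$-class:

- state $u_i$ has colors $i$ and $i+1$ if $i<L$, and colors $0$ and $L$ if $i=L$;
- state $f_i$ has all path colors;
- state $g_i$ has the color $3L$ and the colors $j^*$ for $j\in T$.

The $a$-classes are $\{u_0,\dots,u_{L-1}\}$, $\{u_L,f_L\}$, and singletons. Let $R$ have two classes: the class $Z_2$ of all states $g_i$ and the class $Z_1$ of all other states.

Each $a$-class lies inside $Z_1$ or $Z_2$, and each $b$-class meets both. Each nonempty intersection of an $a$-class or a $b$-class with $Z_1$ has the single block $[0,L]$. Each nonempty intersection with $Z_2$ has the single block $\mathrm{col}(g_0)$. Hence, $R$ is a bisimulation.

For $i<L$, choose a true literal of clause $i$. Throughout $[u_i]_b$, give $\bar s$ the number of its variable and give $q$ the value of that variable. In $u_i$, set $\bar x=i$ and $\bar y=i+1$, and choose $\bar z,\bar z'$ accordingly. Then $u_0\Vdash\varphi$. Make $r$ true under both meanings of $u_L$ and false elsewhere. Then $u_L\nVdash\psi$. The points of color 0 in $u_0$ and $u_L$ give an obstruction. ∎

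**Theorem 6.** *For two or more agents, interpolant existence is coNEXPTIME-complete. Hardness holds for valid two-agent implications of depth two.* ∎

## Undefinability of Determined Statements

Naumov and Ros show that one modality cannot be defined through the other. Our results add that a statement can be completely determined by a vocabulary and yet be undefinable in it, even with both modalities available.

Let a prime denote the renaming of all variables outside $\sigma$ to fresh ones. Given a formula $\chi$, we say that $\psi$ is *determined* by $\sigma$ if $\chi\wedge\chi'\to(\psi\leftrightarrow\psi')$ is valid. A *definition* of $\psi$ is a $\sigma$-formula $\theta$ such that $\chi\to(\psi\leftrightarrow\theta)$ is valid. The following reduction is standard; see Kurucz, Wolter, and Zakharyaschev (2023a).

**Lemma 17.** *Let $\varphi\to\psi$ be valid, with shared variables $\sigma$. Given $\chi=(\psi\to\varphi)$, formula $\psi$ is determined by $\sigma$, and its definitions are exactly the interpolants for $\varphi\to\psi$.*

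*Proof.* Formula $\chi\wedge\psi$ is equivalent to $\varphi$, and $\chi\wedge\neg\psi$ is equivalent to $\neg\psi$. This gives the second claim. Implications $\varphi\to\psi'$ and $\varphi'\to\psi$ are renamings of $\varphi\to\psi$, so they are valid. This gives the first. ∎

Theorems 1, 4, 5, and 6 now transfer to definitions.

**Theorem 7.** *A determined formula need not have a definition. Deciding whether it has one is EXPTIME-hard for one agent and coNEXPTIME-hard for two. With two agents, there are $\chi$ and $\psi$ of size $O(\ell)$ and depth two such that $\psi$ has definitions, all of depth at least $2^\ell-2$.* ∎

## Conclusion

The completeness theorem for knowledge and comprehension extends to interpolation for one shared variable and no further. Beyond that threshold, we have determined the exact complexity of recognizing the implications that have interpolants, for every number of agents. For implications of bounded depth, we have also given matching exponential bounds on the depth of interpolants and on their number of distinct subformulae. With two agents, the shared content of two statements of depth two might be expressible only by nesting exponentially many modalities.

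Our upper bound counts repeated subformulae once. Written out in full, the interpolant of Theorem 2 can be doubly exponential in length. We do not know whether this can be avoided.
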